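\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent\textit{Proof.}}{~$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bal}{\mathcal{B}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\mathsf T}}
\renewcommand{\labelenumi}{\alph{enumi})}

\begin{document}

\begin{center}
{\Large\textbf{Nearly Optimal Steiner Dags for Isotonic Regression\\[3pt]
on Grids of Balls and Ellipsoids}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract:~}
The time of a flow-based isotonic regression algorithm is governed by the size of the dag that represents the ordering.
We determine the best possible size, up to a factor $n^{o(1)}$, for two containment orderings on full integer grids in any fixed dimension $d\ge2$.
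For the $n$ balls whose radius and center coordinates lie in $\{1,\dots,k\}$, the transitive reduction has at least $n^{2d/(d+1)-o(1)}$ edges, yet with Steiner vertices $n^{1+o(1)}$ edges suffice.
For the $n$ centered ellipsoids given by positive definite integer matrices with entries at most $k$, the optimum is $n^{1+(d-2)/(d^2-1)+o(1)}$, which is $n^{9/8+o(1)}$ in three dimensions.
The same exponents hold for worst-case violator dags with any fixed number $\ell\ge2$ of labels.
Long paths are necessary: for disks, if paths may have only $2j$ edges, $j$ fixed, the optimum is $n^{1+1/(3j)}$ up to logarithmic factors.
For polynomially bounded integer data we obtain randomized algorithms, running within a factor $n^\epsilon$ of the optimal sizes, for exact $L_1$ and $L_2$ regression and for $L_0$ regression with a fixed number of labels.

\section{Introduction}

Measurements are often attached to regions, and should not decrease when the region grows.
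The chance that a circular plot contains a certain plant is at least the chance for any plot inside it, though nothing is implied about plots that merely overlap.
Similarly, the expected convex loss caused by Gaussian noise cannot fall when its covariance ellipsoid is enlarged.
A function $g$ on a partially ordered set $(V,\prec)$ is \textit{isotonic} if $u\prec v$ implies $g(u)\le g(v)$.
Given data $f$ and weights $w$, an $L_p$ \textit{isotonic regression} is an isotonic $g$ minimizing $\sum_v w(v)|f(v)-g(v)|^p$.
For $p=0$ it minimizes the weight of the vertices where $g\ne f$, and the values of $f$ are called labels.

Stout~\cite{Stout} solves these problems by running a flow algorithm on a dag of violating pairs.
Flows now take almost linear time~\cite{Flow}, so the question is how small the dag can be.
For coordinate-wise orderings, including containment of axis-parallel boxes, Steiner vertices give dags of nearly linear size~\cite{Multi}.
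For other containment orderings Stout compares all pairs, in $\Theta(n^2)$ time, and remarks that he knows of no Steiner representation even for rotated rectangles.

We study two such orderings. Throughout, $d\ge2$ is fixed, implied constants may depend on $d$, and $n=|V|$.
\begin{itemize}
\item $\Bal_d(k)$ is the set of balls in $\R^d$ with radius and center coordinates in $\{1,\dots,k\}$. Here $n=k^{d+1}$.
\item $\Ell_d(k)$ is the set of symmetric positive definite $d\times d$ integer matrices with entries at most $k$. A matrix $A$ stands for the image of the unit ball under $A^{1/2}$, so $A$ is contained in $B$ iff $B-A$ is positive semidefinite. Here $n=\Theta(k^{d(d+1)/2})$.
\end{itemize}
We show that the smallest dags have $n^{1+o(1)}$ edges for $\Bal_d(k)$ and $n^{1+(d-2)/(d^2-1)+o(1)}$ edges for $\Ell_d(k)$.
The lower bound puts no restriction on the Steiner vertices or on the lengths of paths.

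The usual way to compress a geometric relation is to cover it by complete bipartite graphs, which gives paths of two edges.
For objects with $b$ real parameters and a fixed semialgebraic relation this uses $O(n^{2b/(b+1)+\epsilon})$ edges~\cite{Do}.
For points and simplices, Chazelle's lower bound~\cite{Chazelle} shows that longer paths do not improve the worst-case exponent.
For our disks they do: paths of two edges require $\Omega(n^{4/3})$ edges, and we find the optimal exponent for every even path length.
Lower bounds in terms of path length were known for coordinate-wise orderings~\cite{Berman} and for specially constructed graphs~\cite{Bernstein}.
Steiner dags are also studied as OR-circuits~\cite{JS}, and the generators of the integer points of the two cones used here are described in~\cite{DeLoera}.
We know of no earlier determination of the optimal size for either ordering.

Section~\ref{sec:back} gives definitions and an outline.
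Section~\ref{sec:balls} has the construction for balls, and Section~\ref{sec:ell} has both bounds for ellipsoids.
Section~\ref{sec:depth} treats short paths, Section~\ref{sec:time} gives the regression times, and Section~\ref{sec:final} summarizes.

\section{Background}\label{sec:back}

A \textit{Steiner dag} for $(V,\prec)$ is a dag whose vertices include $V$, in which distinct $u,v\in V$ are joined by a path from $u$ to $v$ iff $u\prec v$.
Its other vertices are \textit{Steiner vertices}.
It has \textit{depth} $t$ if every such pair is joined by a path of at most $t$ edges.
A \textit{violator dag} for $f$ is a Steiner dag for the ordering ``$u\prec v$ and $f(u)>f(v)$''.

A Steiner dag $G$ with $m$ edges gives a violator dag with $O(\ell(m+n))$ edges for any $f$ with $\ell$ labels.
For each label $a$ take a new copy of $G$.
Add an edge from $u$ to its copy if $f(u)=a$, and from the copy of $v$ to $v$ if $f(v)<a$.

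For recursion it is convenient to separate the two roles of a vertex.
A \textit{network} for an ordered set $X$ is a dag with a source (input) and a sink (output) for each element, in which input $x$ reaches output $y$ iff $x\prec y$.
Deleting inputs and outputs gives a network for any subset.
Merging each input with its output gives a Steiner dag, with no increase in depth.
A chain of $q$ elements has a network of depth 2 with $O(q\log q)$ edges: join the lower half to the upper half through one Steiner vertex and recurse on the halves.

In both of our orderings $V$ consists of integer vectors, and $u\prec v$ iff $v-u$ is a nonzero element of a convex cone.
A \textit{step} is the shortest nonzero integer vector on an extreme ray of the cone.
A \textit{link} is a pair $(u,u+z)$ of elements of $V$ where $z$ is a step.
We call $u$ its \textit{bottom} and $u+z$ its \textit{top}.

\begin{lemma}\label{lem:link}
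In any Steiner dag or violator dag for these orderings:
\begin{enumerate}
\item a path from the bottom to the top of a link has no interior vertex in $V$;
\item if paths for several distinct links share a Steiner vertex, then all of their bottoms precede all of their tops, and their steps are distinct.
\end{enumerate}
\end{lemma}
\begin{proof}
If two nonzero integer vectors of the cone sum to a multiple of a step $z$, then both are positive integer multiples of $z$.
Their sum therefore cannot be $z$, which gives a).
The first claim of b) follows by switching paths at the shared vertex.
If two of the links are $(u,u+z)$ and $(u',u'+z)$, then $u'+z-u$ and $u+z-u'$ are nonzero vectors of the cone with sum $2z$.
Both equal $z$, so $u=u'$.
\end{proof}

In particular, a dag without Steiner vertices has an edge for every link.
The approach for avoiding this is as follows.
\begin{itemize}
\item The difficult pairs of balls are nearly tangent. Split them into subproblems by the place and direction of near tangency.
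\item After rescaling, every subproblem is a smaller lattice problem, and only logarithmically many different ones are needed.
\item Let subproblems with different directions use the \emph{same copy} of a smaller network. A path may then enter from one subproblem and leave to another. We group the subproblems so that every such path joins a nested pair of balls.
\item For ellipsoids, use this construction on matrices of rank at most 2. The lower bound shows that sharing cannot extend much beyond them.
\end{itemize}
That one large convex set can serve many tangent directions is the idea behind idempotent halfspace range searching~\cite{AMX}, where the cost of computing the stored sets is not counted.
The tiles and rescaling in Section~\ref{sec:tiles} are standard in Fourier analysis on the cone~\cite{Wolff}.

\section{Balls}\label{sec:balls}

Let $D=d+1$. Write the ball of radius $x_0$ and center $\vec x$ as $x=(x_0,\vec x)\in\R^D$.
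Put
\[
\ip xy=x_0y_0-\vec x\cdot\vec y,\qquad C=\{x: x_0\ge|\vec x|\},
\]
where $|\cdot|$ is Euclidean length.
Then $x\prec y$ iff $y-x\in C\setminus\{0\}$, and we order all of $\R^D$ this way.
Note that $|\ip xy|\le|x||y|$, and that $\ip xy\ge0$ for $x,y\in C$.
A vector $e\neq0$ is \textit{null} if $\ip ee=0$.
The equality case of the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:null}
e \text{ null},\quad \ip zz\ge0,\quad \ip ez=0\quad\Longrightarrow\quad z\in\R e .
\end{equation}
A \textit{Lorentz map} is a linear map preserving $\ip\cdot\cdot$ and $C$.
It preserves volume and is an isomorphism of the ordering.

\subsection{Lattices}

A \textit{Lorentz lattice} $\Lambda$ is the image of $\Z^D$ under a Lorentz map.
The form is integer-valued on $\Lambda$, and the Gram matrix $(\ip{b_i}{b_h})$ of any basis has determinant $\pm1$.
Let $\mu(\Lambda)$ be the length of a shortest nonzero vector, which is $O(1)$ by Minkowski's theorem.
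Let $\Lambda(\rho)=\{x\in\Lambda:|x|\le\rho\}$.

\begin{lemma}\label{lem:type}
\mbox{}
\begin{enumerate}
\item If $\rho\ge1/\mu(\Lambda)$ then $\Lambda(\rho)$ has $O(\rho^D)$ points.
\item Lorentz lattices can be divided into types so that any two of the same type are related by a Lorentz map of operator norm at most a constant $c_0\ge1$. For $\rho\ge1$, those with $\mu\ge1/\rho$ have $O(\log 2\rho)$ types.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a reduced basis~\cite{LLL} with $|b_0|\le\dots\le|b_d|$, so that $1\le\prod|b_i|=O(1)$.
By Cramer's rule the coefficient of $b_i$ in a vector $x$ is $O(|x|/|b_i|)$. Hence $\mu=\Theta(|b_0|)$.
It also follows that the vectors $b_i^*$ defined by $\ip{b_i^*}{b_h}=\delta_{ih}$ have length $O(1/|b_i|)$.
They lie in $\Lambda$ because the Gram matrix is unimodular.

Two independent vectors of $\Lambda$ cannot both be shorter than 1: by integrality they would be null and orthogonal, contradicting~(\ref{eq:null}).
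Applied to $b_0,b_1$ this gives $|b_1|\ge1$, and applied to $b_{d-1}^*,b_d^*$ it gives $|b_{d-1}|=O(1)$.
Thus
\begin{equation}\label{eq:len}
|b_0|=\Theta(\mu),\qquad |b_i|=\Theta(1)\ \ (0<i<d),\qquad |b_d|=\Theta(1/\mu).
\end{equation}
In a), every $|b_i|$ is $O(\rho)$, so the number of points is at most $\prod O(1+\rho/|b_i|)=O(\rho^D)$.

For b) we first make the Gram matrix bounded.
It already is unless $\mu$ is below a small constant.
In that case the integers $\ip{b_0}{b_i}$, $i<d$, are all 0, so $\ip{b_0}{b_d}=\pm1$ by unimodularity.
For $0<i<d$, add to $b_i$ the integer multiple of $b_0$ that makes $\ip{b_i}{b_d}=0$. Its coefficient is $O(1/\mu)$.
Then add to $b_d$ the integer multiple of $b_0$ that makes $\ip{b_d}{b_d}\in\{0,1\}$. Its coefficient is $O(1/\mu^2)$.
No other entry of the Gram matrix changes, so all entries are now bounded.
Each length grew by at most a constant factor and their product is still at least 1, so~(\ref{eq:len}) and the bound on coefficients still hold.

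Let the type consist of this Gram matrix and $\lfloor\log_2|b_0|\rfloor$.
For two lattices of the same type, the linear map $\phi$ matching their bases preserves the form, and has norm $O(1)$ because corresponding lengths are comparable.
One of $\phi,-\phi$ preserves $C$.
\end{proof}

\subsection{Tiles}\label{sec:tiles}

For each $s=1,2,4,\ldots$ fix a maximal set of unit vectors in $\R^d$ at pairwise distance at least $1/s$.
It has $O(s^{d-1})$ members $\theta$, and each pair $(s,\theta)$ is a \textit{frame}.
In this frame write $x^\pm=x_0\pm\theta\cdot\vec x$, and let $x^\perp$ be the component of $\vec x$ perpendicular to $\theta$.
Then $\ip xx=x^+x^--|x^\perp|^2$.
The frame has a Lorentz map $\beta$ and a \textit{tile} $T$:
\[
\beta:(x^+,x^-,x^\perp)\mapsto(x^+/s,\ sx^-,\ x^\perp),\qquad
T=\{x:\ s\le x^+\le10s,\ |x^-|\le10/s,\ |x^\perp|\le10\}.
\]
There is also one \textit{trivial frame}, with $\beta$ the identity and $T=\{x:|x|\le15\}$.
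In every frame $|\beta x|\le15$ for $x\in T$, so tiles have volume $O(1)$.

\begin{lemma}\label{lem:tile}
\mbox{}
\begin{enumerate}
\item Let $z\in C$ with $\ip zz\le1$. There is a frame, either trivial or with $s\le z_0/4$, such that $z/2\pm e\in T$ whenever $|\beta e|\le1/2$.
\item If $a$ and $b$ are in the tiles of $(s,\theta)$ and $(s,\theta')$, where $|\theta-\theta'|\ge300/s$, then $a+b\in C\setminus\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) If $z_0<4$ use the trivial frame.
Otherwise choose $s$ with $4s\le z_0<8s$, and $\theta$ within $1/s$ of $\vec z/|\vec z|$.
Then $4s\le z^+\le16s$ and $|z^\perp|\le8$, so $0\le z^-=(\ip zz+|z^\perp|^2)/z^+\le17/s$.
Also $|e^+|\le s$, $|e^-|\le1/s$ and $|e^\perp|\le1$. The claim follows.

b) Since $|\theta-\theta'|\le2$ we have $s\ge150$.
From the definition of the tile,
\[
\ip aa\ge-200,\qquad a_0\ge s/3,\qquad |\vec a-a_0\theta|=|a^\perp-a^-\theta|\le20 .
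\]
So $\hat a=\vec a/a_0$ is within $60/s$ of $\theta$, and $1-|\hat a|^2=\ip aa/a_0^2\ge-1800/s^2$.
The same holds for $b$ and $\theta'$, and hence $|\hat a-\hat b|\ge180/s$. Therefore
\[
2\ip ab=a_0b_0\left(|\hat a-\hat b|^2+(1-|\hat a|^2)+(1-|\hat b|^2)\right)\ge\frac{32400-3600}{9}=3200 .
\]
Thus $\ip{a+b}{a+b}\ge2800$, and $a_0+b_0>0$.
\end{proof}

For each $s$, greedily color the frames with $O(1)$ colors so that directions of the same color are at least $300/s$ apart.
Each color class is a \textit{family}.
The trivial frame is a family by itself.

\subsection{Sharing a Network}

\begin{theorem}\label{thm:net}
There is a constant $c$, depending only on $d$, with the following property.
For every Lorentz lattice $\Lambda$, every $\rho\ge\max\{1,1/\mu(\Lambda)\}$ and every integer $j\ge1$, the set $\Lambda(\rho)$ has a network of depth $2j$ with at most
\[
\rho^{D+(d-1)/j}\,\big(c\log_2^3 2\rho\big)^j
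\]
edges.
\end{theorem}

The proof is by induction on $j$. Put
\[
L=\log_2 2\rho,\qquad r=31c_0\,\rho^{1/j},\qquad \tau=\rho/r,\qquad \rho'=\rho^{1-1/j},
\]
so that $30c_0\tau<\rho'$.
By Lemma~\ref{lem:type}a there are $O(\rho^D)$ points.
A pair $x\prec y$ of them is \textit{loose} if $\ip{y-x}{y-x}>\tau^2$, and \textit{tight} otherwise.
A \textit{sample} is an independent uniform point of the Euclidean ball of radius $4\rho$ about the origin.
The network has three parts, which share only inputs and outputs.

\paragraph{Loose pairs.}
For each $\sigma=\tau,2\tau,4\tau,\ldots$ below $2\rho$, draw $\Theta((\rho/\sigma)^DL)$ samples.
Make each sample $p$ a Steiner vertex.
Give it an edge from each input $x\prec p$ with $\ip{p-x}{p-x}\le4\sigma^2$, and an edge to each output $y\succ p$ with $\ip{y-p}{y-p}\le4\sigma^2$.
All resulting paths respect the ordering.

Suppose $x\prec y$ and $\sigma^2<\ip{y-x}{y-x}\le4\sigma^2$.
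The set of $p$ with $x\prec p\prec y$ lies in the sampling ball.
It has volume $\Theta(\sigma^D)$, as one sees by moving $y-x$ to the $x_0$-axis with a Lorentz map.
A sample in this set receives both edges, because $\ip{p-x}{y-p}\ge0$.
With a large enough constant in the number of samples, a union bound shows that all loose pairs are joined with probability at least $0.9$.

To count edges, consider the $a\in C$ with $|a|\le5\rho$ and $\ip aa\le4\sigma^2$.
For each $\vec a$, the coordinate $a_0$ ranges over an interval of length at most $2\sigma^2/|\vec a|$, so this set has volume $O(\sigma^2\rho^{d-1})$.
Each input and output thus gets $O((\rho/\sigma)^{d-1}L)$ edges in expectation.
Summing over $\sigma$ and the points gives $O(\rho^Dr^{d-1}L)$.

\paragraph{Tight pairs in flat frames.}
Assign each tight pair the frame given by Lemma~\ref{lem:tile}a for $z=(y-x)/\tau$.
Then $|\beta(y-x)|\le30\tau$.
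Only the trivial frame and those with $s\le r$ are needed.
There are $O(r^{d-1})$ of these, in $O(L)$ families.

Call a frame \textit{flat} if $\mu(\beta\Lambda)<1/\rho'$.
A shortest vector $e$ of $\beta\Lambda$ then has length less than 1, so it is null.
For a pair assigned to this frame, the integer $\ip e{\beta(y-x)}$ has absolute value at most $30\tau/\rho'<1$.
By~(\ref{eq:null}), $y-x$ is parallel to $\beta^{-1}e$.
The lines in this null direction partition $\Lambda(\rho)$ into chains, and we add the depth-2 network of each chain.
Over all flat frames this uses $O(\rho^Dr^{d-1}L)$ edges.

If $j=1$ then $\rho'=1$ and $|\beta(y-x)|\le30\tau<1$, so every frame with a pair assigned to it is flat.
The network is then complete, which proves the base case.

\paragraph{The remaining tight pairs.}
Let $j>1$. The lattices $\beta\Lambda$ of the nonflat frames have $O(L)$ types.
For each type $\kappa$ select one of them, $\Lambda_\kappa$.
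Since $\mu(\Lambda_\kappa)\ge1/\rho'$, induction gives a network $N_\kappa$ of depth $2j-2$ for $\Lambda_\kappa(\rho')$.
For each nonflat frame of type $\kappa$, fix a Lorentz map $\phi$ of norm at most $c_0$ with $\phi\beta\Lambda=\Lambda_\kappa$.

Draw $\Theta(r^DL)$ new samples.
For each sample $p$, each family and each type $\kappa$, make \emph{one} copy of $N_\kappa$.
Every nonflat frame of that family and type is attached to this copy, as follows. Let
\[
X=\Lambda(\rho)\cap(p-\tau T),\qquad Y=\Lambda(\rho)\cap(p+\tau T).
\]
If $X\cup Y$ is nonempty, choose $o$ in it and define $\psi(x)=\phi\beta(x-o)$.
On $X\cup Y$ we have $|\psi(x)|\le30c_0\tau<\rho'$.
So $\psi$ maps $X\cup Y$ into $\Lambda_\kappa(\rho')$, and $\psi(x)\prec\psi(y)$ iff $x\prec y$.
For $x\in X$ add an edge from input $x$ to input $\psi(x)$ of the copy.
For $y\in Y$ add an edge from output $\psi(y)$ of the copy to output $y$.

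Consider any path from input $x$ through the copy to output $y$.
If its first and last edges belong to the same frame then $\psi(x)\prec\psi(y)$, so $x\prec y$.
Otherwise $(p-x)/\tau$ and $(y-p)/\tau$ lie in the tiles of two different frames of one family, and Lemma~\ref{lem:tile}b again gives $x\prec y$.
Hence sharing creates no false paths.

Conversely, take a tight pair assigned to a nonflat frame.
By Lemma~\ref{lem:tile}a, we have $x\in X$ and $y\in Y$ whenever $p=(x+y)/2+\tau e$ with $|\beta e|\le1/2$.
These $p$ form a set of volume $\Theta(\tau^D)$ inside the sampling ball, which a sample hits with probability $\Theta(r^{-D})$.
So with probability at least $0.9$ every such pair is joined, by a path of at most $2j$ edges.

For a given point and frame, a sample puts the point in $X\cup Y$ with probability $O(r^{-D})$.
The expected number of attaching edges is therefore $O(\rho^Dr^{d-1}L)$.
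By Markov's inequality, some choice of all the samples joins every pair and uses at most
\[
O(\rho^Dr^{d-1}L)+O(r^DL^3)\cdot(\rho')^{D+(d-1)/(j-1)}(cL^3)^{j-1}
\]
edges, where the implied constants depend on neither $c$ nor $j$.
Since $r\rho'=O(\rho)$ and $(\rho')^{1/(j-1)}=\rho^{1/j}$, this is within the claimed bound when $c$ is large.
Theorem~\ref{thm:net} is proved.~$\Box$
\medskip

Taking $\Lambda=\Z^D$ and $\rho=k\sqrt D$, with $j$ either fixed or about $\sqrt{\log n/\log\log n}$, gives:

\begin{corollary}\label{cor:balls}
$\Bal_d(k)$ has a Steiner dag with $n\cdot2^{O(\sqrt{\log n\log\log n})}$ edges.
For each fixed $j$ it has one of depth $2j$ with $n^{1+\frac{d-1}{(d+1)j}}\log^{O(j)}n$ edges.~$\Box$
\end{corollary}

\section{Ellipsoids}\label{sec:ell}

Here the cone consists of the positive semidefinite matrices.
Its steps are the matrices $vv\T$ with $v\in\Z^d$ primitive, that is, with coprime entries.
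There are $\Omega(nk^{d/2})=\Omega(n^{1+1/(d+1)})$ links.
Let
\[
\gamma_d=1+\frac{d-2}{d^2-1}.
\]
This exponent comes from the number of planes through the origin needed to cover a cube of integer vectors.
That covering problem was solved for $d=3$ in~\cite{BHPT} and nearly solved in general in~\cite{BCV}.
The facts about planes used below, including the reduction modulo a prime, are taken from that work and~\cite{Schmidt}.
We include their short proofs.

\subsection{Upper Bound}

We use Voronoi's reduction theorem for perfect forms~\cite{Voronoi,Schurmann}.
It gives finitely many finite sets $W\subset\Z^d$ such that, for every positive definite $A$, there are $M\in GL_d(\Z)$ and one of these sets $W$ for which $MAM\T$ is a nonnegative combination of the $vv\T$, $v\in W$.
By Carath\'eodory's theorem we may take the terms to be linearly independent.
If $A$ is integral, Cramer's rule then bounds the denominators of the coefficients.
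A singular semidefinite integer matrix is equivalent under $GL_d(\Z)$ to a smaller definite one padded with zeros.
Thus there is an integer $N$, depending only on $d$, such that for every positive semidefinite integer matrix $A$,
\begin{equation}\label{eq:vor}
NA=\sum_{i=1}^{h}a_i\,v_iv_i\T,\qquad h\le d^2,\quad a_i\in\Z_{>0},\quad v_i\text{ primitive}.
\end{equation}
Put $K=\sqrt{Ndk}$, so that $n=\Theta(K^{d(d+1)})$.
Let $S$ be the set of the $O(n)$ positive semidefinite integer matrices of trace at most $K^2$.

\paragraph{The planes.}
For a plane $\Pi$ spanned by integer vectors, let $\Delta$ be the area of a fundamental cell of $\Pi\cap\Z^d$.
If $v$ is primitive, the projection of $\Z^d$ onto $v^\perp$ has determinant $1/|v|$, so it contains a nonzero vector of length $O(|v|^{-1/(d-1)})$.
Hence every primitive $v$ with $|v|\le K$ lies in a plane with $\Delta\le H$, for a suitable $H=\Theta(K^{(d-2)/(d-1)})$.

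Such a plane has a lattice basis $u_1,u_2$ with $|u_1|=O(\sqrt H)$ and with $u_2$ in the cylinder of radius $H/|u_1|$ around the segment from 0 to $u_1$.
The cylinder has $O(H^{d-1}|u_1|^{2-d})$ integer points.
Summing over $u_1$ shows that there are $O(H^d)=O(n^{\gamma_d-1})$ planes, and also lists them.

\paragraph{One plane.}
Let $\Gamma$ be the group of matrices
\[
Z=a\,u_1u_1\T+b\,(u_1u_2\T+u_2u_1\T)+a'\,u_2u_2\T,\qquad a,b,a'\in\Z .
\]
We want to join all $A\prec B$ in $S$ with $B-A\in\Gamma$.
In an orthonormal basis of $\Pi$, write
\[
Z=\frac\Delta2\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix}.
\]
Then $Z$ is positive semidefinite iff $x$ lies in the cone $C\subset\R^3$, and the Frobenius norm of $Z$ is $\Delta|x|/\sqrt2$.
Comparing determinants gives $\ip xx=4(aa'-b^2)$, so $(a+a',\,a-a',\,2b)\mapsto x$ extends to a Lorentz map.
In the coordinates $x$, therefore, $\Gamma$ has index 4 in a Lorentz lattice $\Lambda$ and contains $2\Lambda$.
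Nonzero integer matrices have norm at least 1, so $\mu(\Lambda)\ge1/(\sqrt2\,\Delta)$.

Let $\rho$ be a large constant times $K^2/\Delta$.
Since $\Delta=O(K)$, we have $\rho\ge\max\{1,1/\mu(\Lambda)\}$.
The part of $S$ in any coset of $\Gamma$ translates into $\Lambda(\rho)$.
By Theorem~\ref{thm:net} with $D=3$, it has a network with $\rho^3n^{o(1)}$ edges.

By Blichfeldt's principle $\Gamma$ has $\Omega(\rho^3)$ elements with $|x|\le\rho$.
So each coset meeting $S$ contains $\Omega(\rho^3)$ of the $O(n)$ symmetric integer matrices of norm $O(K^2)$.
Thus $O(n/\rho^3)$ cosets meet $S$, and their networks have $n^{1+o(1)}$ edges in all.

\paragraph{All planes.}
Take copies $S_0,\dots,S_{d^2}$ of $S$.
Between each two consecutive copies place the networks of all the planes.
Except between $S_0$ and $S_1$, also add an edge from each matrix to its next copy.
For $A\in\Ell_d(k)$, join input $A$ to $NA\in S_0$, and join $NA\in S_{d^2}$ to output $A$.

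Every path from an input to an output increases the matrix strictly.
Conversely, if $A\prec B$, apply~(\ref{eq:vor}) to $B-A$.
Taking traces shows that $|v_i|\le K$, and that adding the terms to $NA$ one at a time stays within $S$.
Each term lies in the group $\Gamma$ of one of the planes, so $A$ is joined to $B$.
This network has $n^{\gamma_d+o(1)}$ edges.

\subsection{Lower Bound}

The \textit{line} of a link $(A,A+vv\T)$ is $A+\R vv\T$, in the space of real symmetric matrices.
A Steiner vertex comes with no geometric position, but the next lemma assigns one to any vertex that serves links outside a single plane.

\begin{lemma}\label{lem:rigid}
Suppose paths for the distinct links $(A_i,A_i+v_iv_i\T)$ share a Steiner vertex, and the $v_i$ do not all lie in one plane through the origin.
Then the lines of these links have exactly one common point.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:link}b no two of the $v_i$ are parallel, and for $Z_{ih}=A_i-A_h$ both $v_hv_h\T-Z_{ih}$ and $v_iv_i\T+Z_{ih}$ are positive semidefinite.
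Their sum annihilates every vector perpendicular to $v_i$ and $v_h$, so each of them does.
Hence $Z_{ih}$ is a combination of $v_iv_i\T$, $v_hv_h\T$ and the mixed term $v_iv_h\T+v_hv_i\T$.

Choose $v_l$ outside the span of $v_i$ and $v_h$.
The three squares and three mixed terms of these vectors are linearly independent, and $Z_{ih}+Z_{hl}+Z_{li}=0$.
So the mixed term of $Z_{ih}$ has coefficient 0, which says that lines $i$ and $h$ meet.

Any three of the directions $v_iv_i\T$ are linearly independent, because a combination of two of them with nonzero coefficients has rank 2.
So no three of the lines form a triangle, and all of them pass through the point where the first two meet.
\end{proof}

Let $d\ge3$ and let $k$ be large.
We choose many short vectors with few in any plane.
Take a prime $q=\Theta(k^{d/(2d-2)})$ with $q^{(d-1)/d}\le\sqrt{k/2}$.
For each point of the projective space $\mathbb P^{d-1}(\mathbb F_q)$, the integer vectors that reduce to multiples of it form a lattice of index $q^{d-1}$.
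By Minkowski's theorem this lattice contains a nonzero vector with entries at most $q^{(d-1)/d}<q$ in absolute value.
Dividing by their greatest common divisor gives a primitive representative of the point.

Keep each representative independently with probability $1/q$.
There are at most $q^{2d}$ projective lines, each with $q+1$ points.
By Chernoff bounds, some outcome is a set $W$ of $\Omega(q^{d-2})=\Omega(n^{\gamma_d-1})$ vectors with at most $\lambda=O(\log n)$ on each projective line, where we take $\lambda\ge2$.
Integer vectors in a real plane have rank at most 2 modulo $q$.
So every plane through the origin contains at most $\lambda$ vectors of $W$.

There are $\Omega(n^{\gamma_d})$ links $(A,A+vv\T)$ with $A\in\Ell_d(\lfloor k/2\rfloor)$ and $v\in W$.
A Steiner dag has a path for each.
A random $f$ with values in $\{0,1\}$ makes each a violating pair with probability $1/4$, so for some $f$ every violator dag has paths for at least a quarter of them.
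In either case fix one path for each of these links that has one.
Call an edge \textit{heavy} if more than $\lambda$ of the paths use it.

Suppose all edges on the path of a link $(A,B)$ are heavy.
By Lemma~\ref{lem:link}a, every link using its first edge has bottom $A$, and every link using its last edge has top $B$.
In particular these edges differ, so the path has interior vertices, all of them Steiner vertices.
Each is used by more than $\lambda$ links, so Lemma~\ref{lem:rigid} assigns it a point.
Consecutive interior vertices share at least two links, whose lines are not parallel, and so are assigned the same point.
But the point of the first is $A$ and the point of the last is $B$, a contradiction.

Every path therefore has an edge that is not heavy, and the number of edges is at least the number of paths divided by $\lambda$.
Together with the upper bound this gives:

\begin{theorem}\label{thm:ell}
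For the ordering $\Ell_d(k)$:
\begin{enumerate}
\item for $d\ge2$ there is a Steiner dag with $n^{\gamma_d+o(1)}$ edges, and every function with $\ell$ labels has a violator dag with at most $\ell\,n^{\gamma_d+o(1)}$ edges;
\item for $d\ge3$ every Steiner dag has $\Omega(n^{\gamma_d}/\log n)$ edges, and there is a function with two labels for which every violator dag has $\Omega(n^{\gamma_d}/\log n)$ edges.~$\Box$
\end{enumerate}
\end{theorem}

For $\Ell_2(k)$ and $\Bal_d(k)$ the matching bound $\Omega(n)$ is immediate, since a random two-valued $f$ puts $\Omega(n)$ vertices into violating pairs in expectation.

\section{Dags of Bounded Depth}\label{sec:depth}

For coordinate-wise orderings, depth 2 already permits nearly linear size~\cite{Multi}.
For balls no fixed depth does.
The counting below is similar in spirit to the bounds for switching networks of limited depth in~\cite{PY}.

The steps for $\Bal_d(k)$ are the primitive null vectors in $C$.
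In this section we use only those with $z_0\le k/8$, and let $R$ be their number.
For $d=2$ they are primitive Pythagorean triples, and $R=\Theta(k)$.
For $d\ge3$, take a prime $a\equiv1\pmod4$ with $a\le k/(8d)$.
The form $y_1^2+y_2^2$ takes each value modulo $a$ at least $a-1$ times, so there are $\Omega(a^{d-2})$ nonzero $y\in\{0,\dots,a-1\}^{d-1}$ for which $b=|y|^2/a$ is an integer.
The vector $(a+b,\,a-b,\,2y)$ is null, and its ray determines $y/a$, hence $a$ and $y$.
Summing over $a$ gives $R=\Omega(k^{d-1}/\log k)$.

A link is \textit{central} if all coordinates of its bottom are in $(k/4,3k/4]$.
Its bottom is then the bottom of $R$ links, and its top is the top of $R$ links.
Of the at most $nR$ links, at least $\eta nR$ are central, for a constant $\eta>0$.
In particular the transitive reduction has $\Omega(n^{2d/(d+1)}/\log n)$ edges.

Take a Steiner dag of depth $t$ with $m$ edges.
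Fix a path of at most $t$ edges for each link, and repeat its last vertex so that it has positions $0,\dots,t$.
Let $F_i(v)$ be the set of links at vertex $v$ in position $i$.
By Lemma~\ref{lem:link}, $|F_i(v)|\le R$.
For a link in $F_i(v)$, let $\alpha_i$ be the number of links in $F_i(v)$ with the same bottom, and $\omega_i$ the number with the same top.
A central link has $\alpha_0=\omega_t=R$ and $\alpha_t=1$.

For $1\le h\le t$ and $Q\ge1$, we claim that
\begin{equation}\label{eq:drop}
\#\{\text{central links with }\alpha_h\le Q\}\ \le\ h\,(m+n)\,R\,(Q/R)^{1/h}.
\end{equation}
Each such link has an $i<h$ with $\alpha_{i+1}\le(Q/R)^{1/h}\alpha_i$.
Charge it to $i$ and to its move $v\to v'$ at that position.
The move is one of the $m$ edges or a repetition of one of the $n$ vertices of $V$.
For fixed $i,v,v'$, the counts $\alpha_i$ and $\alpha_{i+1}$ depend only on the bottom.
A bottom that is charged here accounts for at most $\alpha_{i+1}\le(Q/R)^{1/h}\alpha_i$ links, and the $\alpha_i$ of different bottoms sum to at most $|F_i(v)|\le R$.
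This proves~(\ref{eq:drop}).
Reading paths backward gives the same bound for $\omega_{t-h}\le Q$.
With $h=t$ and $Q=1$ we get $m=\Omega(nR^{1/t})$ for fixed $t$.

For disks the exponent of $R$ can be doubled.
Suppose a set of links with $a$ bottoms and $b$ tops shares a Steiner vertex.
We claim that it has at most $2(a+b)$ links.
Give the disk $x$ its support function $x_0+\theta\cdot\vec x$ on the unit circle.
Two distinct such functions agree at most twice.
So the upper envelope of the bottoms has at most $2a-1$ arcs, and the lower envelope of the tops has at most $2b-1$, by the bound for Davenport--Schinzel sequences of order 2~\cite{SA}.
By Lemma~\ref{lem:link}b the first envelope never exceeds the second.
They touch at most once on each closed arc of the common refinement, since properly nested disks have at most one direction of tangency.
A link with step $z$ makes them touch at $\theta=-\vec z/z_0$, and the steps are distinct.
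The claim follows.

Now let $d=2$ and $t=2j$.
The links of $F_j(v)$ with both $\alpha_j>Q$ and $\omega_j>Q$ have at most $|F_j(v)|/Q$ bottoms and at most that many tops.
So there are at most $4|F_j(v)|/Q$ of them.
(If $v\in V$ there are none, since then $\alpha_j=1$.)
Taking $Q=8/\eta$ and summing over $v$, at least $\eta nR/2$ central links have $\alpha_j\le Q$ or $\omega_j\le Q$.
By~(\ref{eq:drop}) with $h=j$, we get $m=\Omega(nR^{1/j})$.
With Corollary~\ref{cor:balls}, this proves:

\begin{theorem}\label{thm:depth}
Fix $j\ge1$. Up to factors polylogarithmic in $n$, the smallest Steiner dag of depth $2j$ for $\Bal_d(k)$ has
\begin{enumerate}
\item $n^{1+1/(3j)}$ edges if $d=2$;
\item between $n^{1+\frac{d-1}{2(d+1)j}}$ and $n^{1+\frac{d-1}{(d+1)j}}$ edges if $d\ge3$.~$\Box$
\end{enumerate}
\end{theorem}

\section{Regression Times}\label{sec:time}

We count arithmetic operations, rounding and drawing a random number as taking unit time.
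For fixed $j$, the network of Theorem~\ref{thm:net} can be built by testing every point against every sample and frame, making one recursive call for each type, and copying the results.
This takes $\rho^{D+O(1/j)}$ time, which also bounds the number of edges.
No choice of samples creates a false path.
Every call has radius at least $\rho^{1/j}$, so increasing the number of samples by a constant factor makes the probability of missing a pair polynomially small.
In Section~\ref{sec:ell} every radius is $\Omega(K)$, so the same holds there.
Choosing $j$ large brings the time within any desired factor $n^\epsilon$ of the optimal size.

For $L_0$, form the violator dag as in Section~\ref{sec:back} and find a maximum weight antichain by a flow computation, as in~\cite{Stout}.
For $L_1$ and $L_2$, give the Steiner vertices weight 0 and apply partitioning~\cite{HQ,Partition} to the Steiner dag itself.
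This is valid because every isotonic function on $V$ extends to the dag.
For polynomially bounded integer data, partitioning finds the exact answer in $O(\log n)$ rounds.
Each round consists of minimum cuts in vertex-disjoint subgraphs, with polynomially bounded integer capacities.
Such flow problems on $m$ edges take $m^{1+o(1)}$ time with high probability~\cite{Flow}.

\begin{corollary}\label{cor:time}
Fix $\epsilon>0$. Let $\gamma=1$ for $\Bal_d(k)$ and $\gamma=\gamma_d$ for $\Ell_d(k)$.
If the function values and positive weights are integers bounded by a polynomial in $n$, then with high probability
\begin{enumerate}
\item exact $L_1$ and $L_2$ isotonic regressions can be found in $O(n^{\gamma+\epsilon})$ time;
\item an $L_0$ isotonic regression of a function with $\ell$ labels can be found in $O(\ell\,n^{\gamma+\epsilon})$ time.~$\Box$
\end{enumerate}
\end{corollary}

\section{Final Remarks}\label{sec:final}

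Table~\ref{tab} compares the exponents.
Its last column is both achievable and necessary, so for these orderings no other choice of Steiner dag, or of violator dag for a fixed number of labels, can improve the worst-case exponent.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|cl|}\hline
ordering & pairwise comparison~\cite{Stout} & no Steiner vertices & \multicolumn{2}{c|}{optimal Steiner dag}\\ \hline
disks & 2 & $\ge4/3$ & 1 & Cor.~\ref{cor:balls}\\
balls in $\R^d$ & 2 & $\ge2-\frac2{d+1}$ & 1 & Cor.~\ref{cor:balls}\\ \hline
ellipses & 2 & $\ge4/3$ & 1 & Thm.~\ref{thm:ell}\\
ellipsoids in $\R^3$ & 2 & $\ge5/4$ & $9/8$ & Thm.~\ref{thm:ell}\\
ellipsoids in $\R^d$ & 2 & $\ge1+\frac1{d+1}$ & $1+\frac{d-2}{d^2-1}$ & Thm.~\ref{thm:ell}\\ \hline
\end{tabular}
\caption{Exponent of $n$ in the number of edges, on full integer grids.}
\label{tab}
\end{table}

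The results have three limitations.
First, $n$ is the size of the whole grid.
Data on a subset can be handled by treating unused grid points as Steiner vertices, but the bounds do not shrink with the subset.
The sharing relies on the symmetries in Lemma~\ref{lem:type}, and we do not know whether $n$ arbitrary disks always have a Steiner dag with $n^{1+o(1)}$ edges.
Second, the bound for $L_0$ grows linearly with the number of labels, and the best violator dags for unrestricted labels remain undetermined.
Third, the lower bounds concern explicit dags. They do not apply to algorithms that use the geometry without building one.

The constants in Section~\ref{sec:balls} are large, and a logarithmic factor is lost several times at each level of the recursion.
It would be interesting to know whether $\Bal_d(k)$ has a Steiner dag with $n\log^{O(1)}n$ edges, as axis-parallel boxes do.

\end{document}
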